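\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathrm E}
\newcommand{\Pb}{\mathrm P}
\newcommand{\I}{\mathbf 1}
\begin{document}
\title{Sharp almost sure bounds for recursive regression with functional covariate, and the exact price of adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine the smallest almost sure error, constant included, with which a regression operator can be estimated at a point under Gaussian noise, and we attain it recursively. When the modulus of continuity is known, the covariates may be arbitrarily dependent, their small ball probabilities need no regularity, and the upper bound requires only a finite conditional variance. When the H\"older exponent is unknown and the covariate is fractal, adaptation costs exactly a factor two in the sample size. A fully data-driven recursive estimator pays no more than this. We also extend the law of the iterated logarithm of Amiri, Crambes and Thiam.
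\end{abstract}

\noindent{\it Keywords:} Functional data, recursive kernel estimators, almost sure convergence, minimax constant, adaptation.\\
\noindent{\it MSC:} 62G08, 62G20, 62L12, 60F15.

\section{Introduction}
Curves recorded in climatology, economics or medicine often arrive one after another. An estimate built from such data is consulted again and again, so it should be cheap to update and accurate along the whole sequence. This leads to recursive estimators and to their almost sure error. We consider the model
\begin{equation}\label{model}
Y_i=r(\X_i)+\varepsilon_i,\qquad i\ge1,
\end{equation}
where $Y_i$ is real and $\X_i$ lies in a space $\mathcal E$ with a semi-norm $\|\cdot\|$. The target is $\theta:=r(\chi)$ for a fixed $\chi\in\mathcal E$. See Ferraty and Vieu (2006) for background.

Put $D_i=\|\X_i-\chi\|$. For i.i.d.\ data, with $F(h)=\Pb(D_1\le h)$, Amiri, Crambes and Thiam (2014), hereafter ACT, studied
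\[
r_n^{[\ell]}(\chi)=\frac{\sum_{i\le n}W_iY_i}{\sum_{i\le n}W_i},\qquad W_i=F(h_i)^{-\ell}K(D_i/h_i),\quad \ell\in[0,1].
\]
Their Theorem 2, which is the result improved here, gives the exact upper limit of $[nF(h_n)/\ln\ln n]^{1/2}(r_n^{[\ell]}(\chi)-\theta)$. It assumes an exponential moment, regularity of $F$, and $nh_n^2\to0$. Amiri and Thiam (2014) treat mixing data, with $\ln n$ in place of $\ln\ln n$, and Slaoui (2020) studies stochastic approximation versions. In finite dimension, laws of the iterated logarithm for particular estimators are due to Hall (1991), Roussas (1992) and Huang et al.\ (2014), among others.

These results do not say how small the almost sure error can be made. Optimal orders at a fixed sample size are given by Mas (2012) and Chowdhury and Chaudhuri (2020). Delattre and Ga\"iffas (2011) obtain design-dependent rates for sub-Gaussian martingale errors. For a real parameter, Farrell (1964) and Duchi and Haque (2024) show that time-uniform estimation costs an iterated logarithm. For a mean, Ramdas and Martinez-Taboada (2026) reach the sharp constant with bounded storage. Finally, unknown smoothness costs a factor $\ln n$ in sample size for pointwise moment risks (Lepski, 1990; Lepski and Spokoiny, 1997), and a factor $\ln\ln n$ in pointwise testing (Armstrong, 2015).

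We first extend the theorem of ACT for their own estimators. We then find the optimal almost sure constant among all estimators, for known and for unknown smoothness, and construct recursive estimators that attain it. To our knowledge, these two optimality results have no counterpart in the published literature, even for a real covariate.

Section 2 defines the estimators and states the results. Section 3 discusses examples and computational cost. Section 4 contains the proofs.

\section{Functional regression estimation}
\subsection{Notations and assumptions}
A \emph{modulus} is a continuous nondecreasing function $\psi$ on $[0,\infty)$ that vanishes only at $0$. We write $r\in\Sigma(\psi)$ if
\[
|r(x)-r(\chi)|\le\psi(\|x-\chi\|)\quad\text{for all $x$ in some ball around }\chi,
\]
and we write $\Sigma(L,\beta)$ when $\psi(t)=Lt^\beta$. Assumption {\bf A1} is in force throughout. The others are used where stated.
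\begin{description}
\item[A1] For some filtration $(\F_i)$, $\X_i$ is $\F_{i-1}$-measurable, $Y_i$ is $\F_i$-measurable, $\E(\varepsilon_i|\F_{i-1})=0$ and $\E(\varepsilon_i^2|\F_{i-1})=\sigma_\varepsilon^2(\X_i)$. As $\|x-\chi\|\to0$, $r(x)\to\theta$ and $\sigma_\varepsilon^2(x)\to\sigma^2\in(0,\infty)$.
\item[A2] $\liminf_iD_i=0$ a.s.
\item[A3] The pairs $(\X_i,Y_i)$ are i.i.d., $\E Y^2<\infty$, and $F(0)=0<F(h)$ for $h>0$.
\item[A4] {\bf A3} holds, $F(t)\sim ct^\kappa$ as $t\to0$ with $c,\kappa>0$, and $\E(|\varepsilon|^{2+\delta}|\X=x)$ is bounded near $\chi$ for some $\delta\in(0,1]$.
\end{description}
Assumptions {\bf A1} and {\bf A2} allow deterministic, nonstationary and autoregressive covariates. Under {\bf A3}, take $\F_i$ generated by the first $i$ pairs and $\X_{i+1}$. Then {\bf A2} is automatic.

\paragraph{The benchmark.} For $a>0$ set
\[
G_n(a)=\sum_{i\le n}(a-\psi(D_i))_+^2,\qquad \Lambda(a)=\ln\ln(e^e+1/a).
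\]
Let $\rho_n$ be the unique solution of
\begin{equation}\label{rho}
G_n(\rho_n)=2\sigma^2\Lambda(\rho_n).
\end{equation}
We shall often use the inequality
\begin{equation}\label{scale}
G_n(qa)\le q^2G_n(a),\qquad 0<q\le1.
\end{equation}
The kernel $(a-\psi)_+$ comes from optimal recovery (Korostelev, 1993; Donoho, 1994).

\paragraph{An estimator for known $\psi$ and $\sigma$.} Choose nondecreasing positive integers $k_j=O(\ln j)$, with limit $k\le\infty$. Set $a_0=1$ and
\[
a_j=a_{j-1}(k_j+1)^{-1/(2k_j)},\qquad x_j=\ln(j+2)+2\ln\ln(j+2).
\]
Let $\phi(x)=\mathrm{sign}(x)\ln(1+|x|+x^2/2)$, and let $\tau_j=\theta_j=0$ for $j\le0$. Stage $j\ge1$ opens when stage $j-k_j$ closes. Its centre $y_j$ is $\theta_{j-k_j}$ clipped to $[-j,j]$. Its weights, closing time and output are
\[
g_{j,i}=(a_j-\psi(D_i))_+\I_{\{i>\tau_{j-k_j}\}},\qquad
\tau_j=\inf\Big\{n\ge\tau_{j-1}:\sum_{i\le n}g_{j,i}^2\ge2\sigma^2x_j\Big\},
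\]
\[
\theta_j=y_j+\frac{\sigma^2\sum_{i\le\tau_j}\phi\big(g_{j,i}(Y_i-y_j)/\sigma^2\big)}{\sum_{i\le\tau_j}g_{j,i}}.
\]
The estimator is $\widehat r_n=\theta_{J(n)}$, where $J(n)=\max\{j:\tau_j\le n\}$. Each open stage updates three running sums.

The function $\phi$ is due to Catoni (2012), and Wang and Ramdas (2023) use it sequentially. Stopping at a prescribed amount of information is classical; see Arkoun (2011) for kernel estimators. Running several bandwidths in advance appears in Yang and Yao (2023).

\paragraph{A fully data-driven estimator.} Let $\tilde D_i$ be $D_i$ rounded up to the grid $\{e^{-\sqrt l}:l=0,1,\dots\}\cup\{\infty\}$. For each grid value we store the number of observations and the sums of $Y_i$ and $Y_i^2$.

Put $\lambda_n=\ln\ln n$. \emph{Epoch} $m$ consists of the integers $n\ge16$ with $m\le\lambda_n^2<m+1$. Let $n_m$ be its first element, and let $\mathcal N_m$ be the set of its elements of the form $\lceil n_me^{i/m}\rceil$, $i\ge0$. Define $\gamma_u$ by
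\[
n_m^{\gamma_u}=\#\{i\le n_m:\tilde D_i\le n_m^{-u}\}.
\]
The \emph{candidates} are the multiples of $e^{-\sqrt m}/m$ in $[1/m,m]$. Let $\mathcal U_m$ be the set of candidates $u$ with $\gamma_u\ge1/m$. For $u\in\mathcal U_m$ and $n\in\mathcal N_m$, we use the bandwidth $n^{-u}$ and the weights
\[
g_i=\big(1-(n^u\tilde D_i)^{b_u}\big)_+,\qquad b_u=\gamma_u/(2u),
\]
to form
\[
\bar Y_{u,n}=\frac{\sum_{i\le n}g_iY_i}{\sum_{i\le n}g_i},\qquad
s_{u,n}=(2\sqrt{\lambda_n}+2)\frac{\big[\sum_{i\le n}g_i^2(Y_i-\bar Y_{u,n})^2\big]^{1/2}}{\sum_{i\le n}g_i}.
\]
The estimator is then defined in three steps.
\begin{enumerate}
\item \emph{Projection.} Start from $\bar Y_{u,n}$ and project successively on the intervals $[\bar Y_{v,n}-s_{v,n},\bar Y_{v,n}+s_{v,n}]$, for $v>u$ in $\mathcal U_m$, in increasing order. Call the result $\Pi_n(u)$. The pilot estimate is $\check r_n=\Pi_n(\min\mathcal U_m)$.
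\item \emph{Delayed check.} Let $n^+$ be the first element of $\mathcal N_m$ that is at least $mn$, if there is one. Let $\bar Y^+_{u,n}$ be the weighted mean of the first $n^+$ responses, with the same weight function as $\bar Y_{u,n}$. We \emph{reject} $u$ at time $n^+$ if
\begin{equation}\label{test}
|\bar Y^+_{u,n}-\check r_{n^+}|>(1/\gamma_u-1)s_{u,n}.
\end{equation}
\item \emph{Output.} Let $\widehat u_n$ be the smallest element of $\mathcal U_m$ exceeding every $u$ rejected in epoch $m$ up to time $n$. Set $\widetilde r_n=\Pi_n(\widehat u_n)$, and keep this value until the next time in $\bigcup_m\mathcal N_m$.
\end{enumerate}
Undefined quantities are set to $0$. The projections are related to the intersection of confidence intervals of Goldenshluger and Nemirovski (1997). The delayed check is what gives the exact constant in our proof.

\subsection{Main results}
We begin with the estimators of ACT. Put
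\[
A_n=\sum_{i\le n}\E W_i,\qquad V_n=\sum_{i\le n}\E W_i^2,\qquad \Delta_n=A_n^{-1}\sum_{i\le n}\E[W_i(Y_i-\theta)],
\]
and consider two conditions.
\begin{description}
\item[(B)] $n^{-1}\sum_{i\le n}[F(h_i)/F(h_n)]^s$ is bounded for $s=\pm1$.
\item[(T)] For some square integrable $\zeta\ge0$, $\Pb(|Y|>t|\X=x)\le\Pb(\zeta>t)$ for all $t$ and all $x$ near $\chi$.
\end{description}

\begin{thm}\label{T1}
Assume {\bf A3} and $h_n\to0$. Let $K$ lie between two positive constants on $[0,1]$ and vanish elsewhere. Suppose that one of the following holds:
(i) $\ell=0$, $\sum F(h_n)=\infty$ and {\bf (T)};
(ii) {\bf (B)} and {\bf (T)};
(iii) {\bf (B)}, and $Y$ has moments of all orders. Then
\[
\limsup_{n\to\infty}\ \pm\frac{A_n\,[r_n^{[\ell]}(\chi)-\theta-\Delta_n]}{(2V_n\ln\ln V_n)^{1/2}}=\sigma\quad a.s.
\]
\end{thm}
The bandwidth condition in (i) is necessary, since otherwise only finitely many $W_i$ are nonzero. Case (iii) contains Theorem 2 of ACT. Indeed, under their hypotheses and in their notation, their Lemmas 1, 3 and 4 give $\Delta_n=O(h_n)$, $A_n\sim M_1\beta_{[1-\ell]}nF(h_n)^{1-\ell}$ and $V_n\sim M_2\beta_{[1-2\ell]}nF(h_n)^{1-2\ell}$, and our proof shows that $\ln\ln V_n\sim\ln\ln n$.

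The next two theorems identify $\rho_n$ as the optimal almost sure error.

\begin{thm}\label{T2}
Assume {\bf A2} and $r\in\Sigma(\psi)$. Then
\[
\limsup_{n\to\infty}\frac{|\widehat r_n-r(\chi)|}{\rho_n}\le\Gamma_k:=(k+1)^{1/(2k)}(1+1/k)^{1/2}\quad a.s.,
\]
with $\Gamma_\infty=1$. For large $n$, at most $k_n$ stages are open at time $n$.
\end{thm}

\begin{thm}\label{T3}
Let the $\varepsilon_i$ be i.i.d.\ $\mathcal N(0,\sigma^2)$ and independent of a random element $U$ with a fixed law. Let each $\X_i$ be a fixed measurable function of $(U,Y_1,\dots,Y_{i-1})$, and let {\bf A2} hold for every bounded $r\in\Sigma(\psi)$. For any estimators $T_n=T_n(U,Y_1,\dots,Y_n)$, there is $r\in\Sigma(\psi)$ such that
\[
\limsup_{n\to\infty}\frac{|T_n-r(\chi)|}{\rho_n}\ge1\quad a.s.
\]
\end{thm}
Taking $U=(\X_i)_{i\ge1}$ covers covariates independent of the errors. The operator $r$ does not depend on $n$.

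\begin{coro}\label{C1}
Under {\bf A3}, $\rho_n/\bar\rho_n\to1$ a.s., where $\bar\rho_n$ solves $nG(a)=2\sigma^2\Lambda(a)$ and $G(a)=\E(a-\psi(D_1))_+^2$. If moreover $F(t)\sim ct^\kappa$ and $\psi(t)=Lt^\beta$, then, with $d=\kappa/\beta$,
\[
\bar\rho_n\sim R_n(L,\beta):=\left[\frac{(d+1)(d+2)\sigma^2L^d}{c}\,\frac{\ln\ln n}{n}\right]^{1/(d+2)}.
\]
\end{coro}

We turn to unknown smoothness. Put
\[
R_n^*(L,\beta)=2^{1/(d+2)}R_n(L,\beta)\sim R_{n/2}(L,\beta).
\]
The estimator $\widetilde r_n$ uses none of $L,\beta,\sigma,c,\kappa$.

\begin{thm}\label{T4}
Assume {\bf A4}. For all $L,\beta>0$ and all $r\in\Sigma(L,\beta)$,
\[
\limsup_{n\to\infty}\frac{|\widetilde r_n-r(\chi)|}{R_n^*(L,\beta)}\le1\quad a.s.
\]
\end{thm}

\begin{thm}\label{T5}
Assume {\bf A4}, with $\mathcal N(0,\sigma^2)$ errors independent of the covariates. Fix $L,\beta_1>0$. Let $T_n$ be estimators based on the first $n$ pairs, such that $|T_n-r(\chi)|=O(R_n(L,\beta_1))$ a.s.\ for every bounded $r\in\Sigma(L,\beta_1)$. Then, for Lebesgue almost every $\beta\in(0,\beta_1)$, there is $r\in\Sigma(L,\beta)$ such that
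\[
\limsup_{n\to\infty}\frac{|T_n-r(\chi)|}{R_n^*(L,\beta)}\ge1\quad a.s.
\]
\end{thm}
Thus not knowing the exponent amounts exactly to losing half of the sample. The reason is that the noise must be controlled over about $\ln n$ bandwidths at each of about $\ln n$ times. A similar doubling occurs for the normalized empirical process (Cs\'aki, 1977).

\section{Examples and computational cost}
\subsection{Fractal covariates}
ACT assume that $\varphi(t)=\E(Y-\theta|D=t)$ is differentiable at $0$. Our estimators use only the pairs $(D_i,Y_i)$, so we may take $D_i$ as the covariate. Under {\bf A4}, Theorems \ref{T2} and \ref{T4} then apply with $\beta=1$ and any $L>|\varphi'(0)|$, and give the order $(\ln\ln n/n)^{1/(2+\kappa)}$. Under the condition $nh_n^2\to0$, the rate of ACT is slower than $n^{-(2-\kappa)/4}$, which is worse by a power of $n$.

Moreover, their assumption H4(ii), with exponent $2$, keeps $nF(h_n)^2$ away from $0$. Their Theorem 2 therefore requires $F(h_n)/h_n\to\infty$. This excludes every $\kappa\ge1$, as well as Brownian covariates.

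\subsection{Exponentially small balls}
Suppose that $-\ln F(t)\sim ct^{-\nu}$, as for Brownian motion in $L^2[0,1]$ at $\chi=0$, and let $\psi(t)=Lt^\beta$. For $0<\eta<1$,
\[
\eta^2a^2F\big(((1-\eta)a/L)^{1/\beta}\big)\le G(a)\le a^2F\big((a/L)^{1/\beta}\big).
\]
Hence $-\ln G(a)\sim c(a/L)^{-\nu/\beta}$, and the optimal error is $\bar\rho_n\sim L(c/\ln n)^{\beta/\nu}$. Theorems \ref{T4} and \ref{T5} make no claim about this case.

\subsection{Computational cost}
With a single open stage, $\widehat r_n$ is within the factor $\Gamma_1=2$ of the optimum for every design. Ten stages give $\Gamma_{10}<1.19$, and a number of stages growing arbitrarily slowly gives the factor $1$. We do not claim that $\Gamma_k$ is best possible for finite $k$.

Under {\bf A4}, $\min_{i\le n}D_i\ge n^{-3/\kappa}$ eventually, by the Borel--Cantelli lemma. So $\widetilde r_n$ stores $O(\ln^2n)$ numbers, and each observation updates three of them. All its other computations up to time $n$ cost a power of $\ln n$.

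\section{Proofs}
The letter $C$ denotes positive constants, and $a_n\asymp b_n$ means that $a_n/b_n$ eventually stays between two such constants.

\subsection{Proof of Theorem \ref{T1}}
We use Sakhanenko's strong approximation in the following form (Shao, 1995). If $\xi_i$ are independent and centred, $0<v_i\uparrow\infty$ and $\sum\E\xi_i^4/v_i^2<\infty$, then on a suitable space $\sum_{i\le n}\xi_i=\mathbb B(\sum_{i\le n}\E\xi_i^2)+o(\sqrt{v_n})$ a.s., where $\mathbb B$ is a Brownian motion.

Put $p_i=F(h_i)$, $P_n=\sum_{i\le n}p_i$ and $H_n=(2V_n\ln\ln V_n)^{1/2}$. Under {\bf (B)}, the Jensen and Cauchy--Schwarz inequalities give $\sum_{i\le n}p_i^s\asymp np_n^s$ for $|s|\le1$. In particular $p_n/P_n\asymp1/n$, so $\ln P_n\asymp\ln n$. In all three cases, therefore, $P_n\to\infty$ and
\[
A_n\asymp p_n^{-\ell}P_n,\qquad V_n\asymp p_n^{-2\ell}P_n,\qquad \E W_n^2/V_n\asymp p_n/P_n\to0.
\]
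It follows that $V_{n+1}/V_n\to1$, $\ln V_n\asymp\ln P_n$ and $H_n=o(A_n)$. We claim that
\begin{equation}\label{trunc}
\sum_i\E\big[\I_{\{D\le h_i\}}\min(1,Y^4/P_i^2)\big]<\infty,\qquad
\E\big[Y^2\I_{\{D\le h_i,\,Y^2>P_i\}}\big]=o(p_i).
\end{equation}
Under {\bf (T)}, this follows from $\E\zeta^2<\infty$ and
\[
\sum_ip_i\min(1,z^4/P_i^2)\le\int_0^\infty\min(1,z^4/t^2)\,dt=2z^2.
\]
In case (iii), split at $|Y|=P_i^{1/8}$. Then use $\sum p_iP_i^{-3/2}<\infty$, $1/p_i=O(i)$ and $\E[(1+Y^2)\I_{\{|Y|>P_i^{1/8}\}}]=O(i^{-2})$.

Let $\xi_i=W_i(Y_i-\theta)$ and $\xi_i'=\xi_i\I_{\{Y_i^2\le P_i\}}$. By \eqref{trunc} and {\bf A1}, $\xi_i=\xi_i'$ eventually, $\sum\E(\xi_i')^4/V_i^2<\infty$ and $\mathrm{Var}\,\xi_i'\sim\sigma^2\E W_i^2$. Also $|\E(\xi_i-\xi_i')|\le C\,\E W_i^2/\sqrt{V_i}$, whose partial sums are $O(\sqrt{V_n})$. The strong approximation and the Brownian law of the iterated logarithm give
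\[
\limsup\pm S_n/H_n=\sigma\quad\text{for }S_n=\sum_{i\le n}(\xi_i-\E\xi_i).
\]
In the same way, $S_n':=\sum_{i\le n}(W_i-\E W_i)=O(H_n)$. Since $\Delta_n\to0$, we conclude from
\[
r_n^{[\ell]}(\chi)-\theta-\Delta_n=\frac{S_n-\Delta_nS_n'}{A_n+S_n'}.\tag*{$\square$}
\]

\subsection{Proof of Theorem \ref{T2}}
By {\bf A2}, every $\tau_j$ is finite. Since $\tau_ja_j^2\ge2\sigma^2$, we have $\tau_j\to\infty$. For large $j$, $j/(C\ln j)\le\ln(1/a_j)\le j$. Hence $j^2a_j\to0$, $\Lambda(a_j)\sim x_j$ and $J(n)=o(n)$.

A stage $j$ open at time $n$ satisfies $J(n)<j\le J(n)+k_j$. The largest such $j$ is $o(n)$, so at most $k_n$ stages are open. The error bound rests on two lemmas.

\begin{lem}\label{L1}
$\limsup_j|\theta_j-\theta|/a_j\le1$ a.s.
\end{lem}
\begin{lem}\label{L2}
$\limsup_jG_{\tau_j}(a_j)/x_j\le2\sigma^2(1+1/k)$ a.s.
\end{lem}

Let $J=J(n)$ and $t>(1+1/k)^{1/2}$. As $n<\tau_{J+1}$, \eqref{scale} and Lemma \ref{L2} give, for large $n$,
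\[
G_n(a_{J+1}/t)\le t^{-2}G_{\tau_{J+1}}(a_{J+1})<2\sigma^2\Lambda(a_{J+1}/t).
\]
Thus $\rho_n>a_{J+1}/t$. The ratio $a_J/a_{J+1}$ tends to $(k+1)^{1/(2k)}$, or to $1$ if $k=\infty$. Lemma \ref{L1} completes the proof. \hfill$\square$

\subsubsection{Proof of Lemma \ref{L1}}
There are numbers $\delta_j\downarrow0$ such that, for large $j$, $g_{j,i}>0$ implies $|r(\X_i)-\theta|\le\psi(D_i)<a_j$ and
\[
\E[(Y_i-y_j)^2|\F_{i-1}]\le w_j:=\sigma^2+\delta_j+(|y_j-\theta|+a_j)^2.
\]
Write $g_i=g_{j,i}$ and $\eta_i=\phi(g_i(Y_i-y_j)/\sigma^2)-g_i(r(\X_i)-y_j)/\sigma^2$. The weight $g_i$ is $\F_{i-1}$-measurable, and so is $y_j$ on $\{g_i>0\}$. Since $e^{\pm\phi(x)}\le1\pm x+x^2/2$, both sequences
\[
\exp\sum_{i\le n}\Big(\pm\eta_i-\frac{w_jg_i^2}{2\sigma^4}\Big)
\]
are supermartingales starting from $1$. Each ever exceeds $e^{x_j}$ with probability at most $e^{-x_j}$, which is summable. So a.s., for large $j$, with sums over $i\le\tau_j$,
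\begin{align*}
|\theta_j-\theta|\sum g_i&\le\sum g_i\psi(D_i)+\frac{w_j}{2\sigma^2}\sum g_i^2+\sigma^2x_j\\
&\le\frac{w_j}{\sigma^2}\sum g_i(\psi(D_i)+g_i)=\frac{w_j}{\sigma^2}\,a_j\sum g_i.
\end{align*}
The second inequality uses $\sigma^2x_j\le\frac12\sum g_i^2$ and $w_j\ge\sigma^2$. As $w_j=O(j^2)$, we first obtain $\theta_j\to\theta$. Then $y_j\to\theta$ and $w_j\to\sigma^2$, which proves the lemma. \hfill$\square$

\subsubsection{Proof of Lemma \ref{L2}}
Put $u_j=G_{\tau_j}(a_j)$, and $u_j=0$ for $j\le0$. If $\tau_j=\tau_{j-1}$, then $u_j\le u_{j-1}$. Otherwise $\sum_{i\le\tau_j}g_{j,i}^2\le2\sigma^2x_j+1$. Since $(l+1)^{1/l}$ decreases in $l$, we have $(a_j/a_{j-k_j})^2\le1/(k_j+1)$ for $j>k_j$. In this second case \eqref{scale} therefore yields
\[
u_j\le\frac{u_{j-k_j}}{k_j+1}+2\sigma^2x_j+1.
\]
The sequence $x_j\ge1$ increases, so $u_j/x_j\le4\sigma^2+2$ by induction. The second case occurs infinitely often, and $u_j/x_j$ does not increase in the first. Hence $\bar u=\limsup u_j/x_j$ satisfies $\bar u\le\bar u/(k+1)+2\sigma^2$. \hfill$\square$

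\subsection{Proof of Theorem \ref{T3}}
As in Duchi and Haque (2024), we encode a sequence of signs in the parameter. To obtain the exact constant, we then change measure at the first wrongly estimated sign.

In this subsection, let $a_j=1/j!$ and $e_j=a_j-a_{j+1}$ for $j\ge2$. For signs $\omega=(\omega_j)$, put
\[
f_j(x)=\min\{(a_j-\psi(\|x-\chi\|))_+,e_j\},\qquad r_\omega=\sum_{j\ge2}\omega_jf_j.
\]
The difference $f_j(\chi)-f_j(x)$ is the length of $[a_{j+1},a_j]\cap[0,\psi(\|x-\chi\|)]$, so $r_\omega\in\Sigma(\psi)$. Where $f_j>0$ we have $f_{j-1}=e_{j-1}$, and therefore $f_j\le f_{j-1}/(j-1)$.

Fix $\eta\in(0,1)$ and let $t_j=2\sigma^2(1-\eta)\ln j$. Define
\[
\nu_j=\max\Big\{n:\sum_{i\le n}f_j(\X_i)^2\le t_j\Big\},
\]
\[
Q_j=\sum_{i\le\nu_j}f_j(\X_i)^2,\qquad M_j=-\omega_j\sum_{i\le\nu_j}f_j(\X_i)\varepsilon_i.
\]
The $\nu_j$ are finite, nondecreasing and tend to infinity. They are stopping times for $\F_n=\sigma(U,Y_1,\dots,Y_n)$, because $\X_{n+1}$ is $\F_n$-measurable. Since $G_{\nu_j}(a_j)\ge Q_j\ge t_j-e_j^2$ and $\Lambda(a_j)\sim\ln j$, \eqref{scale} gives
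\begin{equation}\label{rhoup}
\limsup\rho_{\nu_j}/a_j\le(1-\eta)^{-1/2}.
\end{equation}

\begin{lem}\label{L3}
For every $\omega$, a.s.\ $M_j\ge t_j$ infinitely often.
\end{lem}

Let the $\omega_j$ be independent fair signs, and work under the joint law of $\omega$ and the data. On the event
\[
E_j=\Big\{\omega_j\Big(T_{\nu_j}-\sum_{l<j}\omega_le_l\Big)\le0\Big\}
\]
we have $|T_{\nu_j}-r_\omega(\chi)|\ge e_j-a_{j+1}\sim a_j$.

Fix a large $j_0$ and put $C_j=\bigcap_{j_0\le l\le j}E_l^c$. Reversing $\omega_j$ while keeping the data maps $C_j$ into $C_{j-1}\cap E_j$. On $\F_{\nu_j}$, the likelihood ratio of the reversed model to the original one is
\[
Z_j=\exp\{2(M_j-Q_j)/\sigma^2\}.
\]
The law of $\omega$ is invariant under the reversal, so $\Pb(C_{j-1}\cap E_j)\ge\E[Z_j\I_{C_j}]$. The events on the left are disjoint. Hence $\sum_jZ_j<\infty$ a.s.\ on $\bigcap_jC_j$. But $Z_j\ge1$ infinitely often, by Lemma \ref{L3}. Thus $\bigcap_jC_j$ is null for every $j_0$, and $E_j$ occurs infinitely often a.s.

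By \eqref{rhoup}, $\limsup|T_n-r_\omega(\chi)|/\rho_n\ge(1-\eta)^{1/2}$ a.s. The joint law does not depend on $\eta$. Let $\eta\to0$ along a sequence and choose $\omega$ by Fubini's theorem. \hfill$\square$

\subsubsection{Proof of Lemma \ref{L3}}
For $j\ge3$, let $M_j'$ and $Q_j'$ be the parts of $M_j$ and $Q_j$ with $i\le\nu_{j-1}$. Then $Q_j'\le t_j/(j-1)^2$, so $\sum\E(M_j')^2<\infty$ and $M_j'\to0$ a.s. Take i.i.d.\ $\mathcal N(0,\sigma^2)$ variables $\zeta_j$, independent of everything else, and set
\[
N_j=\frac{M_j-M_j'+(t_j-Q_j)^{1/2}\zeta_j}{\sigma(t_j-Q_j')^{1/2}}.
\]
Optional stopping for a bounded complex exponential martingale gives, for real $z$,
\[
\E\big[\exp\{\mathrm iz(M_j-M_j')+z^2\sigma^2(Q_j-Q_j')/2\}\,\big|\,\F_{\nu_{j-1}}\big]=1.
\]
Integrating out $\zeta_j$, we see that $N_j$ is standard normal given $\F_{\nu_{j-1}}$ and the earlier $\zeta_l$. So the $N_j$ are i.i.d., and $\limsup N_j/\sqrt{2\ln j}=1$ a.s. Finally, $t_j-Q_j\le e_j^2$ gives $M_j=(1+o(1))\sigma\sqrt{t_j}\,N_j+o(1)$. Therefore $\limsup M_j/t_j=(1-\eta)^{-1/2}>1$. \hfill$\square$

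\subsubsection{Proof of Corollary \ref{C1}}
Fix $q\in(0,1)$ and put $N_j=2\sigma^2\Lambda(q^j)/G(q^j)$. By \eqref{scale}, $N_{j+1}\ge q^{-2}N_j$. Since $\mathrm{Var}\,G_n(a)\le na^2G(a)$, Chebyshev's inequality and the Borel--Cantelli lemma give $G_n(q^j)\sim nG(q^j)$ a.s.\ along $n=\lfloor qN_j\rfloor$ and along $n=\lceil N_j/q\rceil$. So eventually
\[
\rho_{\lceil N_j/q\rceil}<q^j<\rho_{\lfloor qN_j\rfloor}.
\]
For $N_j\le n<N_{j+1}$, monotonicity then gives $q^{j+2}<\rho_n<q^{j-1}$, while $q^{j+1}<\bar\rho_n\le q^j$. Let $q\to1$. The second assertion follows from
\begin{equation}\label{G}
G(a)=2\int_0^a(a-y)F\big((y/L)^{1/\beta}\big)\,dy\sim\frac{2cL^{-d}a^{d+2}}{(d+1)(d+2)}.
\end{equation}
\hfill$\square$

\subsection{Proof of Theorem \ref{T4}}
Write $R_n^*=R_n^*(L,\beta)$, $u_0=1/(2\beta+\kappa)$ and $\gamma=1-\kappa u_0=2/(d+2)$. Let $\mathcal D=\sigma(\tilde D_i,i\ge1)$ and $\mu_{u,n}=\E(\bar Y_{u,n}|\mathcal D)$.

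\begin{lem}\label{L4}
Almost surely, the following hold for large $m$, uniformly in $n\in\mathcal N_m$ and $u\in\mathcal U_m$.
\begin{itemize}
\item[(a)] $\gamma_u=1-\kappa u+O(1/\ln n)$. Moreover, $\mathcal U_m$ contains all candidates in any given compact subset of $(0,1/\kappa)$.
\item[(b)] $|\bar Y_{u,n}-\mu_{u,n}|\le s_{u,n}$, and $s_{u,n}^2\sim4\sigma^2(1+\kappa u)\lambda_n/(cn^{1-\kappa u})$.
\item[(c)] $|\mu_{u,n}-\theta|\le Ln^{-u\beta}$. If $u\to u_0$, this bound may be multiplied by $1-\gamma+o(1)$.
\item[(d)] $\bar Y_{u,n}^+-\mu_{u,n}=o(s_{u,n}+n^{-u\beta})$ whenever $n^+$ exists.
\item[(e)] On any given $\mathcal D$-measurable sets of $O(m^3)$ pairs $(u,n)$, we have $\bar Y_{u,n}-\mu_{u,n}=o(s_{u,n})$.
\end{itemize}
\end{lem}

The projection of $y$ on an interval containing $\mu$ lies between $y$ and $\mu$. By (b), for all $v\ge u$ in $\mathcal U_m$,
\begin{equation}\label{proj}
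|\Pi_n(u)-\theta|\le\max_{v'\ge v}|\mu_{v',n}-\theta|+|\bar Y_{v,n}-\mu_{v,n}|+s_{v,n}\I_{\{v>u\}}.
\end{equation}
The sharp constant leaves room for only one of the last two terms. We show that, at each time, one of them is negligible or both are small.

\emph{Step 1: rescaling.} Define $z=z(u,n)$ by $Ln^{-u\beta}=z^\beta R_n^*$. By (b) and the definition of $R_n^*$,
\begin{equation}\label{sz}
s_{u,n}\sim\gamma z^{-\kappa/2}\Big(\frac{1+\kappa u}{1+\kappa u_0}\Big)^{1/2}R_n^*.
\end{equation}
We have $\ln z=(u_0-u)\ln n-u_0\ln\lambda_n+\text{const}$, and $\ln n/\ln n_m=1+O(m^{-1/2})$ in epoch $m$. Suppose that $z$ stays in a compact subset of $(0,\infty)$ at one time of each epoch. Then $|u-u_0|\ln n=O(\ln m)$, so $u\to u_0$ and $z$ varies by a factor $1+o(1)$ over the epoch. Also, consecutive candidates differ by $(1+o(1))/m$ in $\ln z$.

Fix $\eta\in(0,1/2)$ with $2\eta^{\kappa/2}<1$. We can thus choose deterministic $u_*<u^*$, depending on $m$ and eventually in $\mathcal U_m$, such that $z(u_*,n)\to1/\eta$ and $z(u^*,n)\to1-\eta$ uniformly over the epoch. There are $O(m)$ candidates between them. Put
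\[
w_0=(1-\eta)^{-\kappa/2},\qquad w=(1-2\eta)^{-\kappa/2},\qquad\text{so that }1<w_0<w.
\]
Use the first bound in (c) when $z^\beta\le1-\gamma$, and the second otherwise. This gives
\begin{equation}\label{bias}
\max_{u\ge u^*}|\mu_{u,n}-\theta|\le(1-\gamma+o(1))R_n^*.
\end{equation}
By \eqref{proj} with $v=u^*$, we get $\check r_n-\theta=O(R_n^*)$. Hence $\check r_{n^+}-\theta=o(R_n^*)$.

\emph{Step 2: no $u\ge u^*$ is rejected.} For such $u$, (d) and \eqref{bias} bound the left side of \eqref{test} by $(1-\gamma+o(1))R_n^*+o(s_{u,n})$. By (a), the right side is at least $(1/\gamma-1-o(1))s_{u,n}$. By \eqref{sz}, $s_{u,n}\ge(\gamma w_0-o(1))R_n^*$. As $w_0>1$, \eqref{test} fails for large $m$. Consequently $\widehat u_n\le u^*$.

\emph{Step 3: a large bias is detected.} Call $u\in[u_*,u^*]$ \emph{biased at} $n\in\mathcal N_m$ if
\[
|\mu_{u,n}-\theta|>(1-\gamma)wR_n^*.
\]
In that case, if $n^+$ exists, the left side of \eqref{test} is at least $((1-\gamma)w-o(1))R_n^*$. The right side is at most $((1-\gamma)w_0+o(1))R_n^*$. So $u$ is rejected at time $n^+$.

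Let $n(u)$ be the first time of the epoch at which $u$ is biased, if there is one. Call $n\in\mathcal N_m$ \emph{exceptional} if $n(u)\le n<m\,n(u)$ for some $u\in[u_*,u^*]$. The exceptional times form a $\mathcal D$-measurable set of size $O(m^2\ln m)$. At any other time, every biased $u$ has already been rejected, so $u<\widehat u_n$.

\emph{Step 4: conclusion.} If $n$ is exceptional, apply \eqref{proj} with $u=\widehat u_n$ and $v=u^*$. By \eqref{bias}, (e) and \eqref{sz},
\[
|\widetilde r_n-\theta|\le(1-\gamma+\gamma w_0+o(1))R_n^*.
\]
Otherwise take $v=\max(\widehat u_n,u_*)$. By Step 3 and \eqref{bias}, the first term of \eqref{proj} is at most $(1-\gamma)wR_n^*$. If $v=\widehat u_n$, the other terms total at most $s_{v,n}\le(\gamma w_0+o(1))R_n^*$. If $v=u_*>\widehat u_n$, they total at most $2s_{u_*,n}=(2\gamma\eta^{\kappa/2}+o(1))R_n^*$.

In every case $|\widetilde r_n-\theta|\le wR_n^*$ on $\mathcal N_m$ for large $m$. Consecutive elements of $\bigcup_m\mathcal N_m$ have ratio tending to $1$, so the upper limit over all $n$ is at most $w$. Let $\eta\to0$ along a sequence. \hfill$\square$

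\subsubsection{Proof of Lemma \ref{L4}}
Epoch $m$ has $O(m^3e^{2\sqrt m})$ pairs of a candidate $u$ and a time $n\in\mathcal N_m$. Also $\ln n\sim e^{\sqrt m}$, and any fixed positive power of $n^{1/m}$ eventually exceeds every power of $\ln n$. Write $h=n^{-u}\le n^{-1/m}$, and let $N$ stand for $n$ or $n^+$.

\emph{The design.} Consecutive grid values have ratio tending to $1$, so $\Pb(\tilde D\le t)\sim ct^\kappa$. Let $\pi_t=\Pb(\tilde D=t)$, and let $N_t$ count the $i\le N$ with $\tilde D_i=t$. There are $O(\ln^2N)$ grid values above $N^{-1/\kappa}$, and the others have total probability $O(1/N)$. By the Cauchy--Schwarz inequality,
\[
\E\sum_{t\le h}|N_t-N\pi_t|\le C(1+\sqrt{Nh^\kappa})\ln n.
\]
Markov's inequality and the Borel--Cantelli lemma give, a.s.\ for large $m$ and all pairs,
\begin{equation}\label{lln}
\Big|\sum_{i\le N}f(\tilde D_i)-N\sum_t\pi_tf(t)\Big|\le(1+\sqrt{Nh^\kappa})\ln^5n,
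\end{equation}
simultaneously for all $f$ with $|f|\le\I_{[0,h]}$. Taking $f=\I_{[0,h]}$ and $N=n=n_m$ proves (a). It also shows that $1-\kappa u\ge1/(2m)$ and $b:=b_u\ge\kappa/(2m)$ on $\mathcal U_m$.

The weight function and its square are mixtures of the indicators $\I_{[0,t]}$, $t\le h$. So \eqref{lln} gives, uniformly,
\begin{equation}\label{mom}
\sum_{i\le N}g_i\sim\frac{cNh^\kappa b}{\kappa+b},\qquad
\sum_{i\le N}g_i^2\sim\frac{2cNh^\kappa b^2}{(\kappa+b)(\kappa+2b)}\ge n^{1/(3m)}.
\end{equation}
The function $\tilde\varphi(t)=\E(Y-\theta|\tilde D=t)$ satisfies $|\tilde\varphi(t)|\le Lt^\beta$ for small $t$. This gives the first bound in (c). If $u\to u_0$, then $b\to\beta$, and \eqref{lln} yields
\[
\frac{\sum g_i(\tilde D_i/h)^\beta}{\sum g_i}\to\frac{\int_0^1t^\beta(1-t^\beta)t^{\kappa-1}dt}{\int_0^1(1-t^\beta)t^{\kappa-1}dt}=1-\gamma,
\]
which gives the second. Applying \eqref{lln} to the weight function and to its product with $\tilde\varphi/(Lh^\beta)$, we also get
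\begin{equation}\label{mu}
\E(\bar Y_{u,n}^+|\mathcal D)-\mu_{u,n}=o(h^\beta).
\end{equation}

\emph{The noise.} We argue conditionally on $\mathcal D$. The variables $\xi_i=Y_i-\theta-\tilde\varphi(\tilde D_i)$ are independent and centred. Where $g_i>0$, their variances tend uniformly to $\sigma^2$ and their moments of order $2+\delta$ are bounded. Put
\[
v_N^2=\sum_{i\le N}g_i^2\,\E(\xi_i^2|\mathcal D)\sim\sigma^2\sum_{i\le N}g_i^2.
\]
As $g_i\le1$, the Berry--Esseen inequality of order $2+\delta$ and the von Bahr--Esseen inequality of order $1+\delta/2$ (Petrov, 1995) give, for $x>0$,
\begin{align}
\Pb\Big(\Big|\sum_{i\le N}g_i\xi_i\Big|>xv_N\,\Big|\,\mathcal D\Big)&\le2e^{-x^2/2}+Cv_N^{-\delta},\label{BE}\\
\Pb\Big(\Big|\sum_{i\le n}g_i^2\xi_i^2-v_n^2\Big|>v_n^2/m\,\Big|\,\mathcal D\Big)&\le Cm^2v_n^{-\delta}.\nonumber
\end{align}
Take $x=2\sqrt{\lambda_n}+1$, so that $x^2/2\ge2\sqrt m+2m^{1/4}$. By \eqref{mom}, both bounds are summable over all pairs and epochs. Hence eventually neither event occurs.

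Where $g_i>0$, we then have $|Y_i-\bar Y_{u,n}-\xi_i|\le2Lh^\beta+xv_n/\sum g_i=O(1/m)$. By the triangle inequality,
\[
\Big[\sum_{i\le n}g_i^2(Y_i-\bar Y_{u,n})^2\Big]^{1/2}=(1+O(1/m))v_n.
\]
Since $x=o(m)$, it follows that $s_{u,n}\ge xv_n/\sum g_i\ge|\bar Y_{u,n}-\mu_{u,n}|$. The equivalent in (b) follows from \eqref{mom} and $2(\kappa+b)/(\kappa+2b)=1+\kappa u+o(1)$.

As $n^+\ge mn$, the noise in $\bar Y_{u,n}^+$ is $O(s_{u,n}/\sqrt m)$. With \eqref{mu}, this proves (d). For (e), apply \eqref{BE} with $x=m^{1/8}=o(\sqrt{\lambda_n})$ and the Borel--Cantelli lemma. \hfill$\square$

\subsection{Proof of Theorem \ref{T5}}
Write $R_n^*(\beta)=R_n^*(L,\beta)$. For $a,b>0$ and $\eta\in(0,1)$, define the bump
\[
f_{a,b,\eta}(x)=\min\{(a-L\|x-\chi\|^b)_+,(1-\eta)a\},
\]
which is constant near $\chi$.

\begin{lem}\label{L5}
Let $r_0$ be bounded and constant near $\chi$, and let $\eta\in(0,1)$. Put
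\[
f^{n,\beta}=f_{(1-\eta)R_n^*(\beta),\beta,\eta},\qquad E_{n,\beta}=\{|T_n-r_0(\chi)|>\eta R_n^*(\beta)\}.
\]
For almost every $\beta\in(0,\beta_1)$, we have $\liminf_n\Pb_{r_0+f^{n,\beta}}(E_{n,\beta})=0$.
\end{lem}

Fix a $\beta$ for which this conclusion holds for every rational $\eta$ and every finite sum $r_0$ of bumps with rational parameters. Almost every $\beta<\beta_1$ qualifies.

Let $\eta_j=2^{-j-2}$ and $r_0=0$. We choose inductively increasing times $\nu_j$ and operators $r_j=r_{j-1}+f_j$, where $f_j=f_{a_j,b_j,\eta_j}$ with $a_j$ and $b_j>\beta$ rational, such that
\[
f_j(\chi)>(1-3\eta_j)R_{\nu_j}^*(\beta),\qquad
\Pb_{r_j}\big(|T_{\nu_j}-r_{j-1}(\chi)|>\eta_jR_{\nu_j}^*(\beta)\big)<\eta_j,
\]
and $a_j<\eta_{j-1}\min(a_{j-1},1/\nu_{j-1})$ for $j\ge2$. To do so, apply Lemma \ref{L5} to $r_{j-1}$, take $\nu_j$ large, and move $(a,b)$ slightly to rational values. The strict inequalities persist, because the law of $\nu_j$ observations is continuous in $(a,b)$ in total variation.

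Put $r=\sum f_j$. For $\|x-\chi\|=t\le1$, the difference $f_j(\chi)-f_j(x)$ is nonnegative and at most the length of $[\eta_ja_j,a_j]\cap[0,Lt^\beta]$. These intervals are disjoint, so $r\in\Sigma(L,\beta)$ and $0\le r-r_j\le a_{j+1}$. By Pinsker's inequality, the laws of $\nu_j$ observations under $r$ and $r_j$ differ in total variation by at most $\sqrt{\nu_j}\,a_{j+1}/\sigma\le\eta_j/\sigma$. The Borel--Cantelli lemma now gives, $\Pb_r$-a.s.\ for large $j$,
\[
r(\chi)-T_{\nu_j}\ge(1-4\eta_j)R_{\nu_j}^*(\beta).\tag*{$\square$}
\]

\subsubsection{Proof of Lemma \ref{L5}}
We use the truncated second moment method of minimax testing (Ingster and Suslina, 2003), with a mixture over both the exponent and the time.

Suppose the lemma is false. Then there are $\epsilon>0$, $n_0$, and a set $S\subset[\epsilon,\beta_1-\epsilon]$ of positive outer measure such that
\begin{equation}\label{power}
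\Pb_{r_0+f^{n,\beta}}(E_{n,\beta})\ge\epsilon\qquad\text{for all }n\ge n_0,\ \beta\in S.
\end{equation}
For large $k$, choose a number of order $k/\ln^2k$ of integers in $[e^k,e^{2k}]$ whose logarithms are at least $\ln^2k$ apart. Choose also a number of the same order of points of $S$ at least $(\ln^2k)/k$ apart. This is possible because $S$ has positive outer measure. We obtain $M=k^{2-o(1)}$ pairs $p=(n,\beta)$.

Let $w_p$ be the vector with coordinates $f^{n,\beta}(\X_i)\I_{\{i\le n\}}/\sigma$. Under $\Pb_{r_0}$, the likelihood ratio of the first $n$ observations is
\[
Z_p=\exp\big(\langle w_p,\varepsilon/\sigma\rangle-|w_p|^2/2\big).
\]
Relation \eqref{G} is uniform in $\beta\in S$, so $\E|w_p|^2\le(4+o(1))(1-\eta)^2\ln k$. The variance of $|w_p|^2$ is at most $CR_n^*(\beta)^2\ln k$, which is exponentially small in $k$.

The bump $f^{n,\beta}$ is supported in a ball whose radius $h$ satisfies
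\[
R_n^*(\beta)^2nh^\kappa\asymp\ln k,\qquad \ln h=-\frac{\ln n}{2\beta+\kappa}+O(\ln\ln k).
\]
For $p'=(n',\beta')\ne p$, with radius $h'$, it follows that
\[
\E\langle w_p,w_{p'}\rangle\le C\ln k\,\Big(\frac{n\wedge n'}{n\vee n'}\Big)^{1/2}\Big(\frac{h\wedge h'}{h\vee h'}\Big)^{\kappa/2}\le e^{-(\ln^2k)/C}.
\]
Here the first ratio is small if $n\ne n'$, and the second if $n=n'$. So, with probability tending to $1$, the covariates satisfy
\[
|w_p|^2\le2(1-\eta)\ln M,\qquad0\le\langle w_p,w_{p'}\rangle\le1/k\qquad\text{for all }p\ne p'.
\]
Condition on such covariates, and let $Z_p'=Z_p\I_{\{Z_p\le M^{1-\eta/2}\}}$. Under the law with density $Z_p$, the variable $\ln Z_p$ is $\mathcal N(|w_p|^2/2,|w_p|^2)$. Chebyshev's inequality gives $\E Z_p'\to1$ uniformly in $p$. Since $\E Z_pZ_{p'}=e^{\langle w_p,w_{p'}\rangle}$,
\[
\E\Big(M^{-1}\sum_pZ_p'\Big)^2\le M^{-\eta/2}+e^{1/k}\to1.
\]
Hence $\bar Z=M^{-1}\sum_pZ_p\to1$ in probability, also unconditionally. As $\bar Z\ge0$ and $\E\bar Z=1$, the convergence holds in $L^1(\Pb_{r_0})$.

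Finally, $r_0\in\Sigma(L,\beta_1)$ and $R_n(L,\beta_1)=o(\inf_{\beta\in S}R_n^*(\beta))$. The almost sure hypothesis on $T_n$ therefore gives $\Pb_{r_0}(\bigcup_pE_p)\to0$. By \eqref{power},
\[
\epsilon\le M^{-1}\sum_p\E[Z_p\I_{E_p}]\le\E|\bar Z-1|+\Pb_{r_0}\Big(\bigcup_pE_p\Big)\to0,
\]
a contradiction. \hfill$\square$

\end{document}
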